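# The Complete Pre-order Polytope: All Facets Above a Fence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear ordering polytope $\mathcal P^n_{LO}$ is a face of the complete pre-order polytope $\mathcal P^n$. We call a facet of $\mathcal P^n$ an *extension* of a facet $F$ of $\mathcal P^n_{LO}$ if it meets $\mathcal P^n_{LO}$ exactly in $F$. The semi-$k$-fence inequalities of Gurgel and Wakabayashi are extensions of the simple $k$-fence inequality. We determine all the others, for $k\ge3$ and $n\ge 2k$. They correspond to the facets of Boolean quadric polytopes of graphs on $k$ nodes that have a positive right-hand side and negative edge coefficients, a graph with $m$ edges giving $4^m$ extensions per facet. This follows from a lifting theorem for all facet-defining graphical inequalities. The theorem also gives all integral extensions of the stability-critical fences, and an explicit list of all extensions of the Möbius ladders induced by odd cycles. The latter list is contained in a class of valid inequalities that can be separated in polynomial time over the triangle relaxation. In contrast, deciding whether a point violates an extension of one prescribed fence is co$\mathcal{NP}$-complete, even for points that satisfy all other facet-defining inequalities of $\mathcal P^n$.

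**Keywords:** Facets of polytopes, complete pre-order, fence inequality, Boolean quadric polytope, lifting, separation problem.

## 1. Introduction and basic notation

Let $D_n=(V_n,A_n)$ be the complete digraph on $n$ nodes. A *complete pre-order*, or weak order, is a total and transitive set of arcs of $D_n$. It splits $V_n$ into a sequence of classes, and it contains $uv$ when $u$ comes before $v$ or is *tied* with $v$, that is, lies in the same class. The convex hull of the incidence vectors of the complete pre-orders is the full-dimensional polytope $\mathcal P^n\subseteq\mathbb R^{A_n}$.

For $x\in\mathbb R^{A_n}$ we write
$$y_{uv}=1-x_{vu},\qquad t_{uv}=x_{uv}+x_{vu}-1 .$$
At a vertex of $\mathcal P^n$, $y_{uv}=1$ means that $u$ is strictly before $v$, and $t_{uv}=1$ means that $u$ and $v$ are tied. We index $t$ by unordered pairs. The inequalities $t_p\ge0$ are the *total inequalities*. Together with $0\le x\le 1$ and the *triangle inequalities* $x_{uv}+x_{vw}-x_{uw}\le1$, they define the *triangle relaxation* $Q^n$. The linear ordering polytope $\mathcal P^n_{LO}$ is the face $t=0$ of $\mathcal P^n$, and its affine hull is $\{x\mid t=0\}$.

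The simple $k$-fence inequalities of Grötschel, Jünger and Reinelt [1985] define facets of $\mathcal P^n_{LO}$, but are not valid for $\mathcal P^n$. Gurgel and Wakabayashi [1996] repaired them with multiples of total inequalities and obtained the semi-$k$-fence facets of $\mathcal P^n$. We ask for *all* the ways of making this repair. We say that a facet $F'$ of $\mathcal P^n$ is an *extension* of a facet $F$ of $\mathcal P^n_{LO}$ if $F'\cap\mathcal P^n_{LO}=F$, and we use the same word for the inequalities.

The closest earlier work is that of Fiorini and Fishburn [2004], who obtained classes of facets of $\mathcal P^n$ from fences, Möbius ladders and stability-critical graphs. We claim no novelty for the individual integral inequalities below, some of which may be among theirs. Our contribution is the complete determination of the extensions, for which we know of no earlier result. Facets of other origins were found by Doignon and Fiorini [2002] and by Escobedo and Yasmin [2020]. Maksimenko [2017] showed that Boolean quadric polytopes are faces of $\mathcal P^n_{LO}$. In this paper they arise differently, in the directions that leave $\mathcal P^n_{LO}$.

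In Section 2 we prove a lifting theorem for graphical inequalities. In Section 3 we apply it to stability-critical fences, simple fences and the Möbius ladders of odd cycles. Section 4 deals with separation.

Throughout, $K=\{1,\dots,k\}$. For a graph $G=(K,E)$ and $T\subseteq K$, $E(T)$ is the set of edges inside $T$, $G[T]$ is the induced subgraph, and $\chi^T$ is the incidence vector of $T$. The stability number is denoted by $\alpha$. The graph is *stability-critical* if the deletion of any edge increases $\alpha$. A set is *dominating* if every node outside it has a neighbour in it.

The *Boolean quadric polytope* of a graph $H$ on $K$ with edge set $EH$ is
$$BQP(H)=\operatorname{conv}\{(\chi^T,\chi^{EH(T)})\mid T\subseteq K\},$$
with coordinates $z_i$ and $z_{ij}$. It is full-dimensional (Padberg [1989]).

## 2. Extensions of graphical inequalities

We begin with the usual principle of simultaneous lifting (see Zemel [1978]). Let $F$ be a facet of $\mathcal P^n_{LO}$, defined by $\sigma(x)\ge0$ with $\sigma$ affine. Set
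$$\Gamma=\Big\{\gamma\ \Big|\ \sum_p\gamma_pt_p\le\sigma(x)\text{ is valid for }\mathcal P^n\Big\},$$
where $p$ runs over the unordered pairs of nodes.

**Lemma 1.** The map $\gamma\mapsto\big(\sum_p\gamma_pt_p\le\sigma\big)$ is a bijection from the vertices of $\Gamma$ to the extensions of $F$. The only other facets of $\mathcal P^n$ that contain $F$ are those of the total inequalities.

**Proof.** The affine functions that vanish on $F$ are the functions $\lambda\sigma-\sum\gamma_pt_p$, and this representation is unique. Those that are nonnegative on $\mathcal P^n$ form a pointed cone, in which $\lambda\geq 0$. The extreme rays of this cone are the facets of $\mathcal P^n$ containing $F$.

The extreme rays with $\lambda>0$ are the extensions, and they correspond to the vertices of the section $\lambda=1$, which is $\Gamma$. Every pair is the only tie of some complete pre-order. Hence the part $\lambda=0$ of the cone is $\{\gamma\le0\}$, whose extreme rays are the total inequalities. ∎

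**Definition 2.** Let $G=(K,E)$ be a graph with $k\ge3$ and positive integer node weights $\mu$. Put
$$\varphi(U)=\mu(U)-|E(U)|,\qquad \beta=\max_{U\subseteq K}\varphi(U),$$
and call $U$ *optimal* if $\varphi(U)=\beta$. Given $2k$ distinct nodes $a_1,\dots,a_k,b_1,\dots,b_k$ of $D_n$, the *graphical inequality* of $(G,\mu)$ is $\sigma(x)\ge0$, where
$$\sigma(x)=\beta-\sum_{i\in K}\mu_i\,y_{a_ib_i}+\sum_{ij\in E}(y_{a_ib_j}+y_{a_jb_i}).$$
The pairs $\{a_i,b_i\}$ are the *pales*. For any distinct $i,j\in K$, the four *links* of $ij$ are $\{a_i,a_j\}$, $\{b_i,b_j\}$, $\{a_i,b_j\}$ and $\{a_j,b_i\}$.

On $\mathcal P^n_{LO}$, where $y=x$, these are the inequalities of Doignon, Fiorini and Joret [2006]. **From now on we assume that the graphical inequality defines a facet of $\mathcal P^n_{LO}$.** We use two known facts, both stated in Doignon, Fiorini and Joret [2009, Section 2.2].

* **(F1)** (Christophe, Doignon and Fiorini [2004].) Under our assumption, $G$ has no isolated node. Moreover, for each edge $ij$ and each $X\subseteq\{i,j\}$, some optimal set meets $\{i,j\}$ exactly in $X$.
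* **(F2)** (Koppen [1995].) For $\mu\equiv1$, the assumption holds if and only if $G$ is connected and stability-critical.

The inequalities in (F2) are the *stability-critical fences*. The complete graph gives the *simple $k$-fence*. An odd cycle gives a *Möbius ladder*, and we use this name only for ladders of this form.

Given $\gamma$, let $c_i$ be its value on the $i$th pale, and let $-w_{ij}$ be the sum of its values on the four links of $ij$. For $T\subseteq K$ define
$$q(T)=\sum_{i\in T}c_i-\sum_{\{i,j\}\subseteq T}w_{ij},\qquad h(T)=\beta-\max_{U\supseteq T}\varphi(U).$$

**Theorem 3 (Lifting Theorem).** A vector $\gamma$ belongs to $\Gamma$ if and only if

(i) $\gamma_p\le0$ for every pair $p$ that is not a pale; and

(ii) for all pairwise disjoint nonempty sets $T_1,\dots,T_r\subseteq K$,
$$\sum_{l=1}^r q(T_l)\le h(T_1\cup\dots\cup T_r)+\sum_{l=1}^r\varphi(T_l).$$

**Proof.** Suppose that (i) and (ii) hold, and consider a complete pre-order. Let $S$ be the set of indices $i$ with $a_i$ strictly before $b_i$. Let $T$ be the set of indices with $a_i$ tied with $b_i$, and put $U=S\cup T$. Partition $T$ into $T_1,\dots,T_r$ according to the class that contains the pale. All links inside a set $T_l$ are tied, so (i) gives
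$$\sum_p\gamma_pt_p\le\sum_lq(T_l).\tag{1}$$

Let $ij\in E(U)$. If $y_{a_ib_j}=y_{a_jb_i}=0$, then the pre-order contains the directed cycle $\langle a_i,b_i,a_j,b_j\rangle$. The four nodes are then tied, and $i,j$ lie in the same $T_l$. Therefore
$$\sigma\ \ge\ \beta-\mu(S)+|E(U)|-\sum_l|E(T_l)|\ =\ \beta-\varphi(U)+\sum_l\varphi(T_l).\tag{2}$$
Since $\beta-\varphi(U)\ge h(T)$, validity follows from (1), (2) and (ii).

For the converse we construct pre-orders that attain (1) and (2). Let $T_1,\dots,T_r$ be disjoint nonempty subsets of a set $U$, and let $S$ be the rest of $U$. A *segment* is either one class $\{a_i,b_i\mid i\in T_l\}$, or two consecutive one-node classes $\langle a_i,b_i\rangle$ with $i\in S$. A *standard* pre-order lists

* the nodes $b_i$, $i\notin U$, in any linear order;
* then the segments, in any order;
* then the nodes $a_i$, $i\notin U$, in any linear order;
* then the remaining nodes of $D_n$, in any linear order.

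For $i\neq j$, the sum $y_{a_ib_j}+y_{a_jb_i}$ is $1$ if $i$ and $j$ belong to different segments, and $0$ otherwise. So (1) and (2) hold with equality. Now let $\gamma\in\Gamma$. Choosing $U\supseteq\bigcup T_l$ with $\varphi(U)$ maximum, we obtain (ii).

To prove (i), let $p=\{u,v\}$ be a pair that is not a pale. It suffices to find a linear order with $\sigma=0$ in which $u$ immediately precedes $v$, for a naming of $u,v$ such that $y_{uv}$ does not occur in $\sigma$. Indeed, tying $u$ with $v$ then changes only $y_{uv}$, so $\sigma$ remains $0$ and $\gamma_p\le0$. The standard orders with $r=0$ and $U$ optimal have $\sigma=0$. We distinguish four cases.

*Case 1: $p$ contains a node outside the pales.* Move that node next to the other one. This does not affect $\sigma$.

*Case 2: $p=\{b_i,a_j\}$ with $i\ne j$.* By (F1), there is an optimal set $U$ containing $i$. If $j\in U$, put the segment of $j$ right after that of $i$. Otherwise put the segment of $i$ last, followed by $a_j$. In both situations $a_i,b_i,a_j$ are consecutive, and $y_{b_ia_j}$ does not occur in $\sigma$.

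*Case 3: $p=\{a_i,a_j\}$.* If $ij\in E$, (F1) gives an optimal set avoiding $i$ and $j$, and we may list $a_i,a_j$ consecutively. If $ij\notin E$, take the order of Case 2 and interchange $b_i$ and $a_j$. This leaves $\sigma$ unchanged and makes $a_i,a_j$ consecutive.

*Case 4: $p=\{b_i,b_j\}$.* Reversing the order and exchanging $a_l$ with $b_l$ for every $l$ preserves $\sigma$. This reduces the case to Case 3. ∎

Let $\Lambda$ be the polyhedron of all $(c,w)$ with $w\ge0$ that satisfy (ii). It has no lines, and its recession cone is $\{c\le0,\ w\ge0\}$.

**Corollary 4.** The extensions of the graphical inequality are exactly the inequalities
$$\sum_{i\in K}c_i\,t_{a_ib_i}-\sum_{ij:\,w_{ij}>0}w_{ij}\,t_{p_{ij}}\le\sigma(x),\tag{3}$$
where $(c,w)$ is a vertex of $\Lambda$ and each $p_{ij}$ is an arbitrary link of $ij$. Different choices give different facets.

**Proof.** We use Lemma 1 and Theorem 3. Let $\gamma$ be a vertex of $\Gamma$. It vanishes on the pairs that are neither pales nor links, since a negative value there could be moved in both directions. It is negative on at most one link of each $ij$, since otherwise weight could be shifted in both directions between two links. Thus $\gamma$ has the form (3) for some $(c,w)\in\Lambda$.

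Now fix the links $p_{ij}$. The vectors of $\Gamma$ that vanish outside the pales and these links form a face of $\Gamma$. The map $\gamma\mapsto(c,w)$ is an isomorphism of this face onto a face of $\Lambda$. Hence $\gamma$ is a vertex of $\Gamma$ if and only if $(c,w)$ is a vertex of $\Lambda$. ∎

## 3. Facets of $\mathcal P^n$

In this section $\mu\equiv1$, so $G$ is connected and stability-critical. Deleting one end of each edge inside $T$ shows that $\varphi(T)\le\alpha(G[T])$. In particular $\beta=\alpha(G)$.

**Lemma 5.** Let $w\ge0$.

(a) If $(c,w)\in\Lambda$, then $q(T)\le\alpha(G)$ for all $T$, and $q(T)\le1$ when $T$ is a node or an edge of $G$.

(b) If $q(T)\le\alpha(G[T])$ for all $T$, then $(c,w)\in\Lambda$.

**Proof.** (a) Condition (ii) with $r=1$ gives $q(T)\le h(T)+\varphi(T)\le\beta$. For a node or an edge we have $\varphi(T)=1$, and $h(T)=0$ by (F1).

(b) Let $T_1,\dots,T_r$ be disjoint with union $T$, and let $U\supseteq T$. Obtain $U'$ from $U$ by replacing each $T_l$ with a maximum stable set $I_l$ of $G[T_l]$. Then $|E(U')|\le|E(U)|-\sum_l|E(T_l)|$, and so
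$$\beta\ge\varphi(U')\ge\varphi(U)-\sum_l\varphi(T_l)+\sum_l|I_l| .$$
Since $q(T_l)\le|I_l|$, condition (ii) follows. ∎

### 3.1 Integral extensions of stability-critical fences

We call the extension (3) *integral* if $c$ and $w$ are integer vectors.

**Theorem 6.** The integral extensions of the stability-critical fence of $G$ are exactly the inequalities
$$\sum_{i\in R}t_{a_ib_i}-\sum_{ij\in E(R)}t_{p_{ij}}\le\sigma(x),\tag{4}$$
where $R$ is a dominating set of $G$ and each $p_{ij}$ is a link of $ij$.

**Proof.** For any $R\subseteq K$ let $v_R=(\chi^R,\chi^{E(R)})$. At this point $q(T)=\varphi(T\cap R)\le\alpha(G[T])$, so $v_R\in\Lambda$ by Lemma 5(b).

Suppose that $R$ is dominating. Then $v_R$ is the only solution of the equations
$$c_i=1\ \ (i\in R),\qquad w_{ij}=0\ \ (ij\notin E(R)),\qquad c_i+c_j-w_{ij}=1\ \ (ij\in E,\ i\in R).$$
By Lemma 5(a), each of them is the equality case of an inequality valid for $\Lambda$. Thus $v_R$ is a vertex.

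Conversely, let $(c,w)$ be an integral vertex. No other point $(c',w')\in\Lambda$ has $c'\ge c$ and $w'\le w$, since $2(c,w)-(c',w')$ would also lie in $\Lambda$. Put $R=\{i\mid c_i=1\}$. Lemma 5(a) gives $c\le\chi^R$ and $w\ge\chi^{E(R)}$, and therefore $(c,w)=v_R$. If some node $j\notin R$ had no neighbour in $R$, then $v_{R\cup\{j\}}$ would be a point $(c',w')$ as above. So $R$ is dominating. ∎

### 3.2 Simple $k$-fences

Let $G$ be complete. Since $\sigma=1-\sum_i y_{a_ib_i}+\sum_{i\neq j}y_{a_ib_j}$, the case $R=\{k\}$ of (4) reads
$$x_{a_kb_k}+\sum_{i\ne j}x_{b_ja_i}-\sum_{i<k}x_{b_ia_i}\le k^2-2k+2 .$$
This is the semi-$k$-fence inequality with pivot $(a_k,b_k)$. The $k$ semi-$k$-fences are thus the term $r=1$ among the $\sum_{r=1}^k\binom kr4^{\binom r2}$ integral extensions. The next theorem gives all extensions, integral or not.

**Theorem 7.** Let $k\ge3$ and $n\ge2k$. The extensions of the simple $k$-fence inequality are exactly the inequalities (3) obtained by choosing

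(a) a graph $H$ on $K$;

(b) a facet-defining inequality of $BQP(H)$ of the form
$$\sum_{i\in K}c_iz_i-\sum_{ij\in EH}w_{ij}z_{ij}\le1,\qquad w_{ij}>0\text{ for all }ij\in EH;$$

(c) one of the four links $p_{ij}$ for each edge $ij$ of $H$.

Here $w$ is zero outside $EH$. Different choices give different facets of $\mathcal P^n$.

**Proof.** Every nonempty $T$ has $\alpha(G[T])=1$. So the two parts of Lemma 5 give
$$\Lambda=\{(c,w)\mid w\ge0,\ q(T)\le1\text{ for all }T\subseteq K\}.\tag{5}$$
Let $w\ge0$, and let $H$ be the graph of the pairs with $w_{ij}>0$. By (5), $(c,w)\in\Lambda$ if and only if the inequality in (b) is valid for $BQP(H)$.

Such a point is a vertex of $\Lambda$ if and only if the vectors $(\chi^T,\chi^{EH(T)})$ with $q(T)=1$ span $\mathbb R^{K\cup EH}$. As the right-hand side is nonzero and $BQP(H)$ is full-dimensional, this holds if and only if the inequality is facet-defining. Corollary 4 completes the proof. ∎

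For example, let $k=4$, $c\equiv2/3$ and $w\equiv1/3$. The sets with $q(T)=1$ are those of size two or three, and their equations determine $(c,w)$. We obtain the $4^6$ non-integral facets
$$2\sum_it_{a_ib_i}-\sum_{i<j}t_{p_{ij}}\le3\sigma(x)$$
of $\mathcal P^n$, $n\ge8$.

We now show that the sign condition in (b) does not make the list simple. We view an inequality for the Boolean quadric polytope of a complete graph as a polynomial of degree at most two in $0/1$ variables. A *literal* is a polynomial $z_i$ or $1-z_i$.

**Corollary 8.** (a) Let $c^Tz\le1$ define a facet of the stable set polytope of a graph $H$ on $K$. Then some extension (3) of the simple $k$-fence has this vector $c$.

(b) Let $m\ge2$, $k=2m$ and $K=\{1,\dots,m,1',\dots,m'\}$. Let $f(z)\ge0$ define a facet of the Boolean quadric polytope of the complete graph on $m$ nodes, where $f$ is not a multiple of a product of two literals. Then there are an extension of the simple $k$-fence and a number $\kappa>0$ such that
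$$1-q\big(Z\cup\{i'\mid i\notin Z\}\big)=\kappa f(\chi^Z)\qquad\text{for all }Z\subseteq\{1,\dots,m\}.$$

**Proof.** (a) Consider the face of (5) on which $w$ vanishes outside $EH$. Its projection to the $c$-coordinates is
$$\{c\mid c(I)\le1\text{ for all stable sets }I\text{ of }H\}.$$
One inclusion is clear. For the other, take $w=\chi^{EH}$. Since $c_i\le1$, deleting from $T$ a node that has a neighbour in $T$ does not decrease $q(T)$. So $q$ attains its maximum at a stable set.

The given $c$ is a vertex of this projection. Its preimage is a nonempty face of $\Lambda$, and hence contains a vertex of $\Lambda$.

(b) In $f$, replace each term $-\rho z_iz_j$ with $i\ne j$ and $\rho>0$ by $\rho z_iz_{j'}-\rho z_i$. Then add
$$M\sum_i(2z_iz_{i'}-z_i-z_{i'}+1).$$
The resulting polynomial $g$ agrees with $f$ when $z_{i'}=1-z_i$ for all $i$. For large $M$ it is positive at all other $0/1$ points, including the origin. Its quadratic coefficients are nonnegative. By (5), $g/g(0)=1-q$ for some point of $\Lambda$.

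Decompose this point into vertices and a recession direction. Then $g/g(0)$ is a convex combination of the polynomials $1-q$ of vertices, plus a nonnegative combination of monomials of degree one or two. Substituting $z_{i'}=1-z_i$ writes $f/g(0)$ as a sum of polynomials of degree at most two that are nonnegative on $\{0,1\}^m$.

Since $f$ defines a facet, every nonzero summand is a positive multiple of $f$. The monomials have become products of at most two literals, so their summands vanish. Hence some vertex has the required property. ∎

The polytope in (b) is linearly isomorphic to the cut polytope on $m+1$ nodes (De Simone [1990]). So the extensions of a single $2m$-fence encode a complete linear description of that cut polytope, apart from the facets excluded in (b), which are triangle facets.

### 3.3 Möbius ladders

For odd cycles the list is short enough to be written down.

**Theorem 9.** Let $G$ be the cycle of odd length $k\ge3$, and let $n\ge2k$. The extensions of its Möbius ladder inequality are exactly the inequalities (4) with $R$ dominating, and the inequalities
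$$\frac12\sum_{i\in K}t_{a_ib_i}-\frac12\,t_p\le\sigma(x),\tag{6}$$
where $p$ is a link of two nonadjacent nodes of $G$. Their number is $d_k+2k(k-3)$, where $d_1=4$, $d_2=18$, $d_3=79$ and $d_k=4d_{k-1}+d_{k-2}+d_{k-3}$.

**Proof.** Let $\Lambda_0$ be defined by
$$w\ge0,\qquad c_i\le1\ \ (i\in K),\qquad s_{ij}:=1-c_i-c_j+w_{ij}\ge0\ \ (ij\in E).$$
We first claim that
$$\Lambda=\Lambda_0\cap\{q(K)\le(k-1)/2\}.\tag{7}$$
The inclusion $\subseteq$ is Lemma 5(a). For the other one, note that a proper subset $T$ of $K$ induces disjoint paths. It can therefore be partitioned into $\alpha(G[T])$ nodes and edges. Since $w\ge0$, the function $q$ is subadditive on disjoint sets. Thus $q(T)\le\alpha(G[T])$ on $\Lambda_0$, and Lemma 5(b) applies.

Next we examine the vertices of $\Lambda_0$. At a vertex, $w_{ij}=\max(0,c_i+c_j-1)$ on the edges and $w_{ij}=0$ on the other pairs. Let $E_0$ be the set of edges with $c_i+c_j=1$.

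If $E_0=E$, we get the point $v^*$ with $c\equiv1/2$ and $w=0$. Otherwise the components of $(K,E_0)$ are paths. Each contains a node with $c_i=1$. If one did not, we could add $\varepsilon$ and $-\varepsilon$ alternately along it, for small $\varepsilon$ of either sign, and adjust $w$ linearly. Hence $c$ is a $0/1$ vector, and the vertex is one of the points $v_R\in\Lambda$.

So $v^*$ is the only vertex of $\Lambda_0$ that is cut off in (7). Also, $q(K)$ does not increase along recession directions. Every vertex of $\Lambda$ is therefore integral or lies where the hyperplane $q(K)=(k-1)/2$ meets an edge of $\Lambda_0$ at $v^*$.

Since $k$ is odd, $(s,w)$ is an affine coordinate system. Near $v^*$, the polyhedron $\Lambda_0$ is the nonnegative orthant in these coordinates. The last inequality of (7) becomes
$$\sum_{ij\in E}(s_{ij}+w_{ij})+2\sum_{ij\notin E}w_{ij}\ge1 .$$
Each of the points we are looking for thus has a single nonzero coordinate, and there are two cases.

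*Case 1: $s_{ij}=1$ or $w_{ij}=1$ for an edge $ij$.* The other $k-1$ edges form a path of even length, along which consecutive values of $c$ sum to $1$. Thus $c_i=c_j\in\{0,1\}$, and the point is integral.

*Case 2: $w_{ij}=1/2$ for a non-edge $ij$.* Then $c\equiv1/2$. This point lies in $\Lambda_0$, so it is a vertex of $\Lambda$, and it gives (6).

Theorem 6 accounts for the integral vertices, which completes the list.

There are $4\cdot k(k-3)/2$ inequalities (6). Dominating sets are cyclic $0/1$ words without three consecutive zeros. Hence
$$\sum_R4^{|E(R)|}=\operatorname{tr}\begin{pmatrix}4&1&0\\1&0&1\\1&0&0\end{pmatrix}^{k}.$$
The matrix has characteristic polynomial $\lambda^3-4\lambda^2-\lambda-1$, so this trace is $d_k$. ∎

In particular, the $3$-fence has exactly $79$ extensions, of which three are semi-$3$-fences. The Möbius ladder with five pales has exactly $1469$.

## 4. Complexity of the separation problem for the extensions

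Gurgel and Wakabayashi proved that separating semi-$k$-fence inequalities is $\mathcal{NP}$-complete. There the difficulty lies in finding the fence, since each fence has only $k$ possible pivots. For the full class of extensions, difficulty remains after the fence has been found. Consider the following problem, which we call FEXT.

**Instance:** An integer $k\ge3$, a labelling $a_1,\dots,a_k,b_1,\dots,b_k$ of $V_{2k}$, and a rational point $x\in Q^{2k}$.

**Question:** Does $x$ satisfy all extensions of the simple $k$-fence inequality with these pales?

Write $m_{ij}$ for the minimum of $t_p$ over the four links $p$ of $ij$.

**Lemma 10.** The answer to FEXT is yes if and only if there are numbers $\lambda_T\ge0$, $T\subseteq K$, such that
$$\sum_{T\ni i}\lambda_T=t_{a_ib_i}\ \ \text{for all }i,\qquad\sum_{T\supseteq\{i,j\}}\lambda_T\le m_{ij}\ \ \text{for all }i\ne j,\qquad\sum_T\lambda_T\le\sigma(x).$$

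**Proof.** Since $t\ge0$, the function $\sum c_it_{a_ib_i}-\sum w_{ij}m_{ij}$ attains its maximum over (5) at a vertex. By Corollary 4, the answer is yes if and only if this maximum is at most $\sigma(x)$. Now apply linear programming duality. ∎

The next result is in the spirit of the theorem of Pitowsky [1991] on membership in correlation polytopes. Its proof uses the standard encoding of colourings by stable sets.

**Theorem 11.** FEXT is $\mathcal{NP}$-complete. It remains so for points $x$ that satisfy every facet-defining inequality of $\mathcal P^{2k}$, except possibly the non-integral extensions of the given fence.

**Proof.** A basic solution of the system in Lemma 10 is a certificate of polynomial size, so FEXT is in $\mathcal{NP}$.

We reduce from 3-colourability, which is $\mathcal{NP}$-complete (Garey and Johnson [1979]). Let $J$ be a nonempty graph. We may assume that $J$ has no clique of size four, since otherwise we replace it by the wheel with five spokes, which is not 3-colourable either.

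Let $H$ be the graph on $K=VJ\times\{1,2,3\}$ in which distinct nodes $(v,r)$ and $(v',r')$ are adjacent if $v=v'$, or if $r=r'$ and $vv'\in EJ$. Its cliques have at most three nodes. Its stable sets have at most $|VJ|$ nodes, and those of size $|VJ|$ are the 3-colourings of $J$. We renumber $K$ as $\{1,\dots,k\}$, where $k=3|VJ|$.

Let $F$ be the fence facet of $\mathcal P^{2k}_{LO}$. A linear order lies in $F$ exactly when $U$ is optimal and (2) is tight. These are the standard linear orders with $|U|=1$ or $|U|=2$. The midpoint $x^0$ of the barycentres of these two families lies in the relative interior of $F$. It has $t=0$ and, for $i\ne j$,
$$x^0_{a_ib_i}=\frac3{2k},\qquad x^0_{a_ib_j}=\frac1{2k(k-1)},\qquad x^0_{a_ia_j}=x^0_{b_ib_j}=\frac12 .$$
Thus $Nx^0$ is integral for $N=2k(k-1)$.

Define $\Delta\in\mathbb R^{A_{2k}}$ as follows.

* It is $1$ on the arcs $a_ia_j$, $b_ib_j$, $a_ib_j$ and $a_jb_i$, for each non-edge $ij$ of $H$ with $i<j$.
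* It is $1$ on $a_ib_i$ for $i\ge2$.
* It is $-2$ on $a_1b_1$ and $3$ on $b_1a_1$.
* It is $0$ on all other arcs.

Let $d=2k(2k-1)$, $\varepsilon=1/(3N\,d!)$ and $x=x^0+\varepsilon\Delta$. This point has polynomial size. We have $\sigma(x)=3\varepsilon$ and $t_{a_ib_i}=\varepsilon$ for all $i$. Moreover, $t_p=0$ on the links of edges of $H$, and $t_p=\varepsilon$ on the links of non-edges.

We check that $x$ satisfies the stated inequalities. By Cramer's rule, each facet of $\mathcal P^{2k}$ has an integral description whose left-hand coefficients are at most $(d-1)!$ in absolute value. If the facet does not contain $F$, its slack at $x^0$ is positive, and hence at least $1/N$. Passing to $x$ changes the slack by at most $3\varepsilon\,d!=1/N$, so $x$ satisfies the inequality.

By Lemma 1, only the total inequalities and the extensions remain. The total inequalities hold. The left-hand side of (4) is $\varepsilon$ times $|R|$ minus $\varepsilon$ times the number of non-edges of $H$ in $R$. This is at most $3\varepsilon$, because deleting one end of each non-edge leaves a clique. So the integral extensions hold too. The upper bounds and the triangle inequalities are facet-defining and are not extensions of the fence, so $x\in Q^{2k}$.

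By Lemma 10, the answer to FEXT is yes if and only if the stable sets of $H$ can be given nonnegative weights of total at most $3\varepsilon$ that cover each node exactly $\varepsilon$. The constraints for non-edges are then automatic.

If such weights exist, then $\sum\lambda_T|T|=3\varepsilon|VJ|$. Some stable set therefore has $|VJ|$ nodes, and $J$ is 3-colourable. Conversely, a 3-colouring and its two cyclic shifts partition $K$ into three stable sets, and we give each of them weight $\varepsilon$. ∎

Thus deciding whether some extension of the given fence is violated is co$\mathcal{NP}$-complete.

Möbius ladders behave differently, even when the ladder is not given. We adapt the odd closed walk method of Müller [1996] and of Caprara and Fischetti [1996].

**Theorem 12.** There is a polynomial algorithm that, given a rational point $x\in Q^n$, does one of the following. Either it finds an inequality valid for $\mathcal P^n$ and violated by $x$, or it correctly asserts that $x$ satisfies all extensions of all Möbius ladders induced by odd cycles in $D_n$.

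**Proof.** Build a graph whose nodes are the triples $(a,b,c)$ with $ab\in A_n$ and $c\in\{0,\frac12,1\}$. Join $(a,b,c)$ to $(a',b',c')$ when $a,b,a',b'$ are distinct and either $c,c'\in\{0,1\}$ or $c=c'=\frac12$. Let $m$ be the minimum of $t$ over the four links between $\{a,b\}$ and $\{a',b'\}$. Give this edge the length
$$\ell=1-(y_{ab}+c\,t_{ab})-(y_{a'b'}+c'\,t_{a'b'})+2y_{ab'}+2y_{a'b}+2\delta m,$$
where $\delta=1$ if $c=c'=1$, and $\delta=0$ otherwise.

We show that $\ell\ge0$. The triangle inequalities give $x(P)\le|P|-1+x_{uv}$ for every directed path $P$ from $u$ to $v$. Also $y,t\ge0$ on $Q^n$. For $(c,c')=(1,0)$ we get
$$\ell\ge2-x_{b'a}-x_{ab}-x_{ba'}+x_{b'a'}\ge0 .$$
The case $(0,1)$ is symmetric. The case $(0,0)$ gives a length at least as large, and $(\frac12,\frac12)$ gives the average of the lengths for $(1,0)$ and $(0,1)$.

For $(1,1)$, let $C$ be the directed cycle $\langle a,b,a',b'\rangle$, and let $\{u,v\}$ be a link attaining $m$. Splitting $C$ at $u$ and $v$ gives $x(C)\le2+x_{uv}+x_{vu}=3+m$. Hence $\ell\ge3-x(C)+m\ge0$.

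Consider now a closed walk $(a_i,b_i,c_i)$, $i\in K$, with an odd number $k$ of edges. There are two kinds.

* If all $c_i\in\{0,1\}$, take (4) with $R=\{i\mid c_i=1\}$ and with links of minimum $t$. The length of the walk is $1$ plus twice the slack of this inequality.
* If all $c_i=\frac12$, take (6) with a link $p$ between two disjoint pales of the walk. The length of the walk plus $t_p$ is $1$ plus twice the slack of this inequality.

On $2k$ distinct nodes, these inequalities are valid for every $R$ and every link $p$, because the corresponding points satisfy (7). They remain valid if the walk repeats nodes of $D_n$. Indeed, a complete pre-order of $D_n$ pulls back to one on $2k$ distinct nodes, in which the copies of a node are tied.

Since the lengths are nonnegative, shortest walks of prescribed parity can be computed in polynomial time. We find a shortest odd closed walk of the first kind. For the second kind, we go through all pairs of disjoint pales, join them by a shortest odd walk and a shortest even walk, and add the minimum of $t$ over their links.

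If one of these values is less than $1$, we have a violated valid inequality. Otherwise, Theorem 9 shows that no extension of such a Möbius ladder is violated. ∎

**Remark 1.** The inequality returned in Theorem 12 need not be facet-defining, since the walk may repeat nodes and $R$ may fail to be dominating.

**Remark 2.** For a general facet-defining weighted graph, Theorem 3 describes $\Lambda$ by exponentially many inequalities, and we do not list its vertices. Complete graphs and odd cycles show very different behaviour. We do not know for which other classes of stability-critical graphs one can optimize over $\Lambda$ in polynomial time.
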